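# Hidden Forcing Is Visible by Eighth Order or Not at All

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak hidden force of strength $\lambda$ gives an observed diffusion memory. The Kullback–Leibler rate $D(\lambda)$ to the best Markov fit is generically quartic in $\lambda$. In the linear Gaussian model of Bi, Zhang and Calhoun, the quartic term vanishes when the hidden and intrinsic timescales coalesce. We ask what coalescence means for nonlinear dynamics and non-Gaussian drivers, and how dark it can make the forcing. We show that the quartic term vanishes exactly when the force acts along gradients of relaxation modes of the observed system and decorrelates at the rates of those modes. We then prove a gap law, assuming that the force has one spatial pattern or that the hidden process is reversible. Either $D(\lambda)\sim C\lambda^\nu$ with $C>0$ and $\nu\in\{4,6,8\}$, or the observed path has exactly its unforced law at every coupling. Each case is characterized explicitly, and each occurs. For a linear system at coalescence, the Gaussian driver is the darkest possible. With two patterns and an irreversible driver the gap law fails, and $D$ can vanish to arbitrarily high order without vanishing identically.

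## I. Introduction

An unresolved slow force affects a measured variable in two ways. It changes the apparent drift, and it makes the past informative about the future beyond what the present state reveals. An observer who does not know the true drift can absorb the first effect by refitting, so only the second is evidence of the force. This situation is common in stochastic climate models and in active matter [1–3].

Bi, Zhang and Calhoun [4] quantified that evidence for an AR(1) variable with a hidden AR(1) driver. The divergence from the best one-pole fit is quartic in the coupling, and its coefficient vanishes when the two poles meet. They call this regime dark. They leave open the first surviving term, as well as nonlinear and non-Gaussian models. Their explanation, a matching of rational spectra, has no direct meaning for such models.

A stronger kind of invisibility is known in probability. If two Markov semigroups are intertwined, one process can drive the other so that the driven process remains exactly Markov [5–8]. For example, a Brownian phase attracted to a hidden Brownian phase of equal diffusivity remains Brownian, however strong the attraction.

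This raises the question of what lies between the loss of one Taylor coefficient and exact invisibility. A non-Gaussian driver has infinitely many correlation functions to adjust, and a nonlinear system has an arbitrary drift. One might expect to be able to cancel as many orders as one likes.

We show that this is impossible for every force with one spatial pattern and for every reversible driver. In these classes, forcing that is still dark at eighth order is invisible at all couplings. The observed system may be nonlinear, multidimensional and out of equilibrium. We also compute the post-quartic coefficients for the continuous-time version of the model of [4], and show that the restriction to these two classes cannot be dropped.

## II. Nonlinear Model and Geometric Mechanism

We observe only $X$ in the stationary system

$$
dX_t=b(X_t)\,dt+\lambda G(X_t,Z_t)\,dt+dW_t,\qquad G(x,z)=\sum_{i=1}^k f_i(z)g_i(x), \tag{1}
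$$

where $W$ is a standard Brownian motion and $G\not\equiv0$. The vector fields $g_i$ are the *patterns* of the force, and $F^i_t=f_i(Z_t)$ are their amplitudes. Throughout, $K$ denotes a positive constant, and we assume the following.

**(H1)** $X$ lives on $\mathbb T^d$ or $\mathbb R^d$. The fields $b,g_i$ are smooth with bounded derivatives of every positive order, and the $g_i$ are bounded. On $\mathbb R^d$, $x\cdot b(x)\le K-|x|^2/K$.

**(H2)** $Z$ is a stationary càdlàg Markov process on a Polish space, independent of $W$, with marginal law $\mu$. Its semigroup satisfies $\|T_uh\|_2\le Ke^{-u/K}\|h\|_2$ for centered $h\in L^2(\mu)$. The $f_i$ are centered and have all moments.

These assumptions allow Ornstein–Uhlenbeck drivers of any order and irreducible finite chains. The amplitude $F$ itself need not be Markov. After a linear change we take the $f_i$ orthonormal and the $g_i$ linearly independent, and we set $c_{ij}(u)=\mathbb E[F^i_uF^j_0]$ for $u\ge0$.

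The unforced diffusion has generator $L=\frac12\Delta+b\cdot\nabla$, semigroup $P_u$ and invariant law $\rho$. The stationary law of (1) is denoted $\mathbb P_\lambda$.

The null family consists of all diffusions $dX=\tilde b(X)dt+dW$ with $\tilde b-b$ bounded and measurable. The noise cannot be refitted, because quadratic variation determines it. By Girsanov's theorem, the divergence of the observed law on $[0,N]$ from such a diffusion, started with the same initial law, is

$$
\frac12\int_0^N\mathbb E_\lambda\big|b(X_t)+\lambda\,\mathbb E_\lambda[G(X_t,Z_t)\mid X_{[0,t]}]-\tilde b(X_t)\big|^2dt. \tag{2}
$$

Let $\pi_t(h)=\mathbb E_\lambda[h(Z_t)\mid X_s,\,s\le t]$ and $\hat G=\sum_i\pi_0(f_i)g_i(X_0)$. Dividing (2) by $N$, letting $N\to\infty$ and taking the infimum over $\tilde b$ gives

$$
D(\lambda)=\frac{\lambda^2}{2}\,\mathbb E_\lambda\big|\hat G-\mathbb E_\lambda[\hat G\mid X_0]\big|^2. \tag{3}
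$$

The optimal drift is the usual Markovian projection [9]. For the scalar linear Gaussian model it is linear, so (3) is then the one-pole divergence of [4] in continuous time.

Call a functional of the past *memoryless* if it is almost surely a function of $X_0$. Memoryless functionals play the role of the tangent space in [4], since they are exactly what refitting absorbs. Appendix B constructs an expansion

$$
\pi_t(h)=\mu(h)+\lambda Y^1_t(h)+\lambda^2Y^2_t(h)+\cdots,\qquad U^n=\sum_iY^n_0(f_i)\,g_i(X_0). \tag{4}
$$

Memory first appearing in $U^n$ contributes to $D$ at order $\lambda^{2n+2}$. The problem is to determine how many of the $U^n$ can be memoryless.

## III. Eighth-Order Detectability Law

We say that the system is **coalescent** if there are smooth $\rho$-centered functions $\phi=(\phi_1,\dots,\phi_k)$ and a matrix $A$ such that

$$
g_i=\nabla\phi_i,\qquad L\phi=-A\phi,\qquad c(u)=e^{-Au}. \tag{5}
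$$

For $b(x)=-\gamma x$, $g=1$ and $c(u)=e^{-\alpha u}$, this says $\alpha=\gamma$.

If $k=1$ or $Z$ is reversible, then $A$ is symmetric, and we rotate the basis so that $A=\operatorname{diag}(\alpha_i)$ with $\alpha_i>0$. We write

$$
\Phi(x,z)=\sum_i\phi_i(x)f_i(z),\qquad \Sigma_{ij}=\rho(\phi_i\phi_j).
$$

On functions of $(x,z)$, the operators $P_u$, $L$ and $\nabla$ act on $x$, while $T_u$ acts on $z$.

**Theorem 1.** *Suppose that $k=1$ or that $Z$ is reversible. Then exactly one of the following holds.*

- **(a)** *$D(\lambda)=C\lambda^\nu(1+o(1))$ as $\lambda\to0$, with $C>0$ and $\nu\in\{4,6,8\}$.*
- **(b)** *For every real $\lambda$, the process $X$ has the law of the unforced stationary diffusion.*

*The cases are determined as follows.*

**(i)** *$D=o(\lambda^4)$ if and only if the system is coalescent. This equivalence holds for all $k$ and all $Z$.*

**(ii)** *Let the system be coalescent. For reversible $Z$, $D=o(\lambda^6)$ if and only if*

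$$
Lq_i=-\alpha_iq_i\ \text{ for all } i,\qquad q_i=\sum_{j,l}\mu(f_if_jf_l)(\phi_j\phi_l-\Sigma_{jl}). \tag{6}
$$

*For $k=1$, put $q=\phi^2-\rho(\phi^2)$ and $\kappa_3(u,v)=\mathbb E[F_uF_0F_{-v}]$ for $u,v\ge0$. Then $D=o(\lambda^6)$ if and only if either $\kappa_3\equiv0$ or, for some $\beta>0$,*

$$
Lq=-\beta q,\qquad \kappa_3(u,v)=\kappa_3(0,0)\,e^{-\beta u-\alpha v}. \tag{7}
$$

**(iii)** *Case (b) holds if and only if the system is coalescent and*

$$
P_u\Phi^2=T_u\Phi^2\qquad\text{for all }u\ge0. \tag{8}
$$

*This is impossible if $k=1$, if $F$ is unbounded, or if $Z$ has finitely many states.*

In case (a), $\nu=2n+2$ and $C=\frac12\mathbb E_0|U^n-\mathbb E_0[U^n\mid X_0]|^2$. The proof occupies Appendices B–E.

*Mechanism.* The linear Gaussian model shows where the eighth order comes from. Its spectrum is

$$
\frac{\omega^2+\alpha^2+2\alpha\lambda^2}{(\omega^2+\alpha^2)(\omega^2+\gamma^2)}. \tag{9}
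$$

At $\alpha=\gamma$, the coupling itself moves the zero off the poles by $O(\lambda^2)$. Squaring this detuning in the quartic law gives $\lambda^8$. The theorem says that, with one pattern, no nonlinearity and no higher correlations of the driver can compensate for this self-detuning. With several patterns and a reversible driver, compensation requires $\sum_i\phi_i^2$ to be constant, so the modes must map the state space into a sphere.

## IV. Solvable Cases and Operational Scale

First take a uniform force in a potential: $b=-\nabla V$ on $\mathbb R^d$, $g=e$ a unit vector, and $c(u)=e^{-\alpha u}$. Let $\Omega(d\gamma)$ be $2\gamma$ times the spectral measure of the function $e\cdot x$ for the operator $-L$. This is a probability measure, and Appendix F shows that

$$
\lim_{\lambda\to0}\frac{D(\lambda)}{\lambda^4}=\frac1{4\alpha}\int\Big(\frac{\alpha-\gamma}{\alpha+\gamma}\Big)^2\,\Omega(d\gamma). \tag{10}
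$$

For a one-dimensional harmonic well, $\Omega$ is a point mass and (10) is the small-step limit of the coefficient in [4]. An anharmonic well averages that coefficient over its relaxation rates, and darkness is lost. By (5), it returns when the force is shaped like the gradient of a single mode.

Next take the harmonic well at coalescence. Let $\kappa_4(u,v,w)$ be the fourth cumulant of $F_u,F_0,F_{-v},F_{-v-w}$. Distances below are in $L^2$ of the positive orthant.

**Proposition 1.** *Let $d=k=1$, $b=-\alpha x$, $g=1$ and $c(u)=e^{-\alpha u}$. Then*

$$
\lim_{\lambda\to0}\frac{D}{\lambda^6}=\tfrac12\operatorname{dist}^2\big(\kappa_3,\ \mathbb R\,e^{-\alpha(2u+v)}\big). \tag{11}
$$

*If this limit is zero, then*

$$
\lim_{\lambda\to0}\frac{D}{\lambda^8}=\frac1{16\alpha^3}+\tfrac12\operatorname{dist}^2\big(\kappa_4,\ \mathbb R\,e^{-\alpha(3u+2v+w)}\big). \tag{12}
$$

Thus no driver is darker, to leading order, than the Gaussian one. The three drivers below produce identical observed spectra.

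| Unit-variance driver with correlation $e^{-\alpha u}$ | Leading term of $D$ |
|---|---|
| Two-state switch with skewness $s\ne0$ | $s^2\lambda^6/(72\alpha^2)$ |
| Symmetric two-state switch | $3\lambda^8/(32\alpha^3)$ |
| Ornstein–Uhlenbeck | $\lambda^8/(16\alpha^3)$ |

Balancing $ND(\lambda)$ against a BIC penalty, as in [4], gives the population boundary $\lambda_c\propto(\log N/N)^{1/\nu}$. Under Theorem 1 its exponent can only be $1/4$, $1/6$ or $1/8$. Moreover, the infimum of (2) is at most $ND(\lambda)$, by Jensen's inequality. Pinsker's inequality then shows that no test separates the record from the Markov family when $N\lambda^\nu\to0$.

## V. Universality and Limits of the Gap Law

### A. Perfectly dark forcing

Case (b) occurs already for $k=2$. On the circle, take

$$
dX_t=-\lambda\sin(X_t-\Theta_t)\,dt+dW_t, \tag{13}
$$

with $Z=\Theta$ a standard Brownian phase. Then $\Phi=\cos(x-z)$, and (5) and (8) hold because the two heat semigroups agree on functions of $x-z$. The invisibility of this example follows from the intertwining construction of [7]. Theorem 1 supplies a converse: for a reversible driver, the vanishing of three coefficients forces $e^{\lambda\Phi}$ to be an intertwining kernel, up to normalization, for every $\lambda$.

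### B. Irreversible drivers with two patterns

**Proposition 2.** *For every even $m\ge6$ there is a process $Z$ satisfying (H2), with a phase $\Theta$ that is a function of $Z$, for which (13) has $D(\lambda)=O(\lambda^{2m})$ as $\lambda\to0$ and $D(\lambda)>0$ for all large $\lambda$.*

Neither alternative of Theorem 1 holds for these drivers, so its hypothesis cannot be removed. The construction, in Appendix G, is a stationary version of the weak Brownian motions of Föllmer, Wu and Yor [10].

## VI. Discussion

Coalescence is a resonance between the driver and a relaxation mode of the observed generator. It requires neither linearity nor Gaussianity. What it can conceal is limited: with one pattern, or with a reversible finite-state switch acting through any number of patterns, memory appears by eighth order. Deeper concealment needs several patterns together with either an exact intertwining or a driver that breaks detailed balance.

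Alternative (a) concerns a fixed system as $\lambda\to0$. It does not exclude isolated finite couplings at which $X$ is Markov. In (9) this happens when $\gamma^2=\alpha^2+2\alpha\lambda^2$, a pole–zero cancellation of the kind familiar from ARMA models [11]. The proofs also use continuous observation and nondegenerate noise.

# Appendices

## Appendix A: Overview and Relation to Earlier Work

The projection viewpoint and the dark regime come from [4]. The sequel [12] recovers a quartic signal at coalescence by testing two linear channels against a null of independent channels. Our null contains all Markov interactions, which is why multidimensional systems can still be dark here.

References [2,3] expand a different quantity, the observed entropy production, in the coupling. In particular, [3] finds an eighth-order term for a harmonically trapped run-and-tumble particle. Entropy production vanishes for the Gaussian driver in that trap, whereas $D$ does not.

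Exact Markov couplings are constructed in [5–8], with shared eigenvalues central to [8]. The last step of Appendix E is an instance of that theory. Iterated-integral expansions of filters are also classical [13]. To our knowledge, the necessity of (5), the gap law with its classification, and formulas (10)–(12) are new.

We do not claim a discrete-time version of the gap law, uniformity of the asymptotics over drivers, or a test attaining the population boundary.

## Appendix B: The Stationary Filter and Its Expansion

### 1. Stationary law

Under (H1), the unforced diffusion has smooth positive transition densities and converges to $\rho$ in total variation. The law $\rho$ has a positive density and all moments.

For (1) on $\mathbb R^d$, Itô's formula bounds $\mathbb E|X_t|^2$ uniformly in $t$ and locally uniformly in $\lambda$. Time averages of the law of $(X_t,Z_t)$ are therefore tight, and they have fixed $Z$-marginal $\mu$. The joint semigroup preserves bounded functions that are continuous in $x$, so limit points are invariant.

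Given $Z$ and the starting point, Girsanov's theorem makes the law of $X$ on a bounded window equivalent to the unforced law. Hence every invariant law with $Z$-marginal $\mu$ is equivalent to $\rho\otimes\mu$. This gives uniqueness: the positive and negative parts of a difference of two such laws would normalize to two mutually singular ones.

On each bounded window, the law of $X$ under $\mathbb P_\lambda$ tends in total variation to its law under $\mathbb P_0$. Indeed, switch off the force at a time $-\tau$ before the window. For fixed $\tau$, Pinsker's inequality shows that this changes the law by $O(\lambda)$. The laws of $X_{-\tau}$ are uniformly tight, so the remaining error tends to zero as $\tau\to\infty$.

### 2. Filter equation

Put

$$
dB=dX-b(X)\,dt,\qquad dM^j=g_j(X)\cdot dB,\qquad \Gamma_{jl}=g_j\cdot g_l.
$$

Test functions $h$ have all $\mu$-moments, and we write $h_u=T_uh-\mu(h)$. By (H2) and interpolation, $h_u$ decays exponentially in every $L^p(\mu)$ with $p<\infty$. It is also continuous in $u$ in these spaces.

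The filtering theorem [14] states that a square-integrable martingale $\xi$ orthogonal to $W$ satisfies

$$
d\hat\xi=\lambda(\widehat{\xi G}-\hat\xi\hat G)\cdot(dB-\lambda\hat G\,dt),
$$

where hats denote conditioning on the observed past. Apply it to $\xi_s=h_{t-s}(Z_s)$ on $[t_0,t]$ and let $t_0\to-\infty$. With $u=t-s$,

$$
\pi_t(h)=\mu(h)+\lambda\sum_j\int_{-\infty}^t\big[\pi_s(f_jh_u)-\pi_s(f_j)\pi_s(h_u)\big]\Big[dM^j_s-\lambda\sum_l\Gamma_{jl}(X_s)\pi_s(f_l)\,ds\Big]. \tag{S1}
$$

Matching powers of $\lambda$ defines the $Y^n$ recursively. The first three are

$$
\begin{aligned}
Y^1_t(h)&=\sum_j\int_{-\infty}^t\mu(f_jh_u)\,dM^j_s,\qquad
Y^2_t(h)=\sum_j\int_{-\infty}^tY^1_s(f_jh_u)\,dM^j_s,\\
Y^3_t(h)&=\sum_j\int_{-\infty}^t\big[Y^2_s(f_jh_u)-Y^1_s(f_j)Y^1_s(h_u)\big]dM^j_s
-\sum_{j,l}\int_{-\infty}^t\mu(f_jh_u)\Gamma_{jl}(X_s)Y^1_s(f_l)\,ds.
\end{aligned} \tag{S2}
$$

**Lemma 1.** *For each $n$ and $p<\infty$ there are $p',K<\infty$ such that, in $L^p(\mathbb P_\lambda)$ and for $|\lambda|\le1$,*

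$$
\|Y^n_0(h)\|_p\le K\|h\|_{p'},\qquad
\Big\|\pi_0(h)-\mu(h)-\sum_{r=1}^n\lambda^rY^r_0(h)\Big\|_p\le K|\lambda|^{n+1}\|h\|_{p'}.
$$

*Restricting every integral in $Y^n_0(h)$ to lags at most $\tau$ causes an $L^p$ error that tends to zero as $\tau\to\infty$, uniformly in $|\lambda|\le1$.*

*Proof.* Since $dB=dW+\lambda G\,dt$, the Burkholder, Minkowski and Hölder inequalities give, for adapted $H$ and $p\ge2$,

$$
\Big\|\int H_s\,dM^j_s\Big\|_p\le K\Big(\int\|H_s\|_p^2\,ds\Big)^{1/2}+K\int\|H_s\|_{2p}\,ds.
$$

Jensen's inequality gives $\|\pi_s(h)\|_p\le\|h\|_p$, so (S1) yields the remainder bound for $n=0$.

For the induction, insert the expansion of order $n$ into the right side of (S1). In each resulting product, exactly one factor depends on $h_u$, and it does so linearly. By Hölder's inequality and the induction hypothesis, every integrand decays exponentially in $u$. The displayed inequality gives both bounds at order $n+1$. It also bounds the discarded tails, which proves the last assertion by the same induction. ∎

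**Lemma 2.** *If $U^1,\dots,U^{n-1}$ are memoryless under every $\mathbb P_\lambda$, then*

$$
\lim_{\lambda\to0}\lambda^{-2n-2}D(\lambda)=\tfrac12\,\mathbb E_0\big|U^n-\mathbb E_0[U^n\mid X_0]\big|^2.
$$

*Proof.* Let $d_\lambda(U)$ be the $L^2(\mathbb P_\lambda)$ distance from $U$ to the functions of $X_0$. By (3) and Lemma 1,

$$
D=\tfrac12\lambda^{2n+2}\big(d_\lambda(U^n)+O(\lambda)\big)^2.
$$

Lemma 1 also shows that $U^n$ can be approximated in $L^2(\mathbb P_\lambda)$, uniformly in $\lambda$, by bounded functionals $U$ of a bounded window. These can be chosen independently of $\lambda$, because the window laws are equivalent. The infimum defining $d_\lambda(U)$ may be restricted to functions with the same bound as $U$. Convergence in total variation therefore gives $d_\lambda(U)\to d_0(U)$. ∎

## Appendix C: Memoryless Functionals and the Coalescence Criterion

Unless stated otherwise, we now work under $\mathbb P_0$, where $B$ is a Brownian motion.

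### 1. Martingale representation

For any initial law and any $\psi(X_t)\in L^2$,

$$
\psi(X_t)=P_{t-t_0}\psi(X_{t_0})+\int_{t_0}^t\nabla P_{t-s}\psi(X_s)\cdot dB_s. \tag{S3}
$$

For $\psi\in C_c^\infty$ this is Itô's formula. It extends by the Itô isometry, with gradients understood weakly.

**Lemma 3.** *Let $H^u_0$ be a vector-valued functional of the past, with time shifts $H^u_s$. Suppose that $u\mapsto H^u_0\in L^2$ is continuous and square-integrable on $[0,\infty)$. Let $a\in L^2(\rho)$ and $\gamma>0$. If*

$$
\psi(X_0)=\int_{-\infty}^0H^{-s}_s\cdot dB_s+\int_{-\infty}^0e^{\gamma s}a(X_s)\,ds,
$$

*then $H^u_0=\nabla\theta_u(X_0)$ for every $u\ge0$, where*

$$
\theta_u=P_u\psi-\int_0^ue^{-\gamma v}P_{u-v}a\,dv.
$$

*In particular, $\partial_u\theta_u=L\theta_u-e^{-\gamma u}a$ in distributions.*

*Proof.* Apply (S3) with $t_0\to-\infty$ to $\psi(X_0)$ and to each $a(X_{-v})$. Use stochastic Fubini and compare integrands at time $-u$. This proves the identity for almost every $u$. Both $H^u_0$ and $\theta_u$ are continuous in $L^2$, and the gradient is a closed operator, so the identity holds for all $u$. ∎

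### 2. Splitting the past

Take two copies of $X$ that agree on $[0,\infty)$, with the two pasts and the common future conditionally independent given $X_0$. Write $\delta$ for the difference of a functional between the copies. A functional of the past is memoryless exactly when its difference vanishes.

We use the following cancellation rule. If a vector $\xi$ depends only on the two pasts and $t>0$, then

$$
\sum_i\xi_i\,g_i(X_t)=0\ \text{ a.s.}\quad\Longrightarrow\quad\xi=0\ \text{ a.s.} \tag{S4}
$$

This holds because $X_t$ has a positive density given the pasts and the $g_i$ are linearly independent.

### 3. Proof of Theorem 1(i)

By Lemma 2, $D=o(\lambda^4)$ exactly when $U^1$ is memoryless. Suppose that it is. By stationarity, $\sum_ig_i(X_t)\,\delta Y^1_t(f_i)=0$ for $t>0$. By (S2), $\delta Y^1_t(f_i)=\delta Y^1_0(T_tf_i)$, which therefore vanishes by (S4). Letting $t\to0$ gives $Y^1_0(f_i)=\phi_i(X_0)$ for some centered $\phi_i$.

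Lemma 3 gives $\nabla P_u\phi_i=\sum_jc_{ij}(u)g_j$. At $u=0$ this reads $\nabla\phi_i=g_i$, and hence $P_u\phi=c(u)\phi$. The $\phi_i$ are linearly independent, so $c$ is a continuous matrix semigroup $e^{-Au}$. This is (5).

Conversely, suppose that $L\psi=-A\psi$ for a smooth vector $\psi$, with $e^{-Au}\to0$. Itô's formula gives

$$
\psi(X_t)=\int_{-\infty}^te^{-A(t-s)}\nabla\psi(X_s)\cdot dB_s\qquad\text{under every }\mathbb P_\lambda. \tag{S5}
$$

Thus (5) implies $Y^1_t(f_i)=\phi_i(X_t)$ under every $\mathbb P_\lambda$. ∎

## Appendix D: Proof for a Single Pattern

Let $k=1$ and assume (5). Write $\Gamma=|\nabla\phi|^2$, $\sigma^2=\rho(\phi^2)$ and $q=\phi^2-\sigma^2$.

We have $\nabla\phi\ne0$ almost everywhere. Otherwise $\nabla\phi$, and with it $\phi=-L\phi/\alpha$, would vanish to infinite order at a density point of the critical set. A solution of a second-order elliptic equation with smooth coefficients on a connected space that vanishes to infinite order at a point is identically zero [15]. Consequently, $U^n$ is memoryless exactly when $Y^n_0(f)$ is.

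### 1. Sixth order

**Lemma 4.** *Suppose that $Y^2_0(h)$ is memoryless, and put $m(u)=\mu(f^2h_u)$. Then $Y^1_0(fh_u)=m(u)\phi(X_0)$ and $Y^2_0(h)=\frac12m(0)q(X_0)$. Moreover, either $m\equiv0$, or $Lq=-\beta q$ and $m(u)=m(0)e^{-\beta u}$ for some $\beta>0$.*

*Proof.* Write $Y^2_0(h)=\psi(X_0)$. Lemma 3 gives

$$
Y^1_0(fh_u)\nabla\phi(X_0)=\nabla P_u\psi(X_0),
$$

so $Y^1_0(fh_u)$ is memoryless. Applying Lemma 3 to it at lag zero shows that it is a centered function with gradient $m(u)\nabla\phi$. It therefore equals $m(u)\phi(X_0)$, and $P_u\psi=\frac12m(u)q$.

If $m(0)=0$, then $\psi=0$ and $m\equiv0$. Otherwise $P_uq=(m(u)/m(0))\,q$. The semigroup property and ergodicity then give the last assertion. ∎

Take $h=f$ and note that $Y^1_0(fT_uf)=\int_{-\infty}^0\kappa_3(u,-s)\,dM_s$. If $U^2$ is memoryless, Lemma 4 and (S5) give $\kappa_3(u,v)=m(u)e^{-\alpha v}$. Hence $\kappa_3\equiv0$ or (7) holds.

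Conversely, under either condition, (S2) and (S5) give $Y^2_0(f)=\frac12\kappa_3(0,0)q(X_0)$ under every $\mathbb P_\lambda$. With Lemma 2, this proves (ii). It also shows that Lemma 2 applies with $n=3$ whenever $D=o(\lambda^6)$.

### 2. The eighth order cannot vanish

Suppose that $Y^3_0(f)$ is memoryless. Since $Y^1_s(T_uf)=e^{-\alpha u}\phi(X_s)$, Lemma 3 applies to (S2) with $a=-\Gamma\phi$ and $\gamma=\alpha$. It gives

$$
\nabla\theta_u(X_0)=\big[Y^2_0(fT_uf)-e^{-\alpha u}\phi(X_0)^2\big]\nabla\phi(X_0),\qquad
\partial_u\theta_u=L\theta_u+e^{-\alpha u}\Gamma\phi.
$$

Thus $Y^2_0(fT_uf)$ is memoryless. By Lemma 4 it equals $\ell(u)q(X_0)$ with $\ell$ continuous, and $\ell\equiv0$ unless $q$ is an eigenfunction of $L$. Integrating the gradient,

$$
\theta_u=\ell(u)\big(\tfrac13\phi^3-\sigma^2\phi\big)-\tfrac13e^{-\alpha u}\phi^3+\chi(u)
$$

for some function $\chi$. Substitute this into the evolution equation and use $L\phi^3=-3\alpha\phi^3+3\Gamma\phi$. In distributions in $u$,

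$$
\ell'\big(\tfrac13\phi^3-\sigma^2\phi\big)-\ell\big(\Gamma\phi-\alpha\phi^3+\alpha\sigma^2\phi\big)+\chi'=\tfrac23\alpha e^{-\alpha u}\phi^3. \tag{S6}
$$

If $\ell\equiv0$, then (S6) makes $\phi^3$ constant, which is false.

Otherwise $Lq=-\beta q$ with $\beta>0$, which means $\Gamma=(2\alpha-\beta)\phi^2+\beta\sigma^2$. Then (S6) is a polynomial identity in $\phi$, whose range contains an interval. The coefficients of $\phi$ and $\phi^3$ give

$$
\ell'=-(\alpha+\beta)\ell,\qquad \tfrac13\ell'+(\beta-\alpha)\ell=\tfrac23\alpha e^{-\alpha u}.
$$

By the first equation, the left side of the second is a multiple of $e^{-(\alpha+\beta)u}$. This contradicts $\alpha,\beta>0$.

So $U^3$ is never memoryless, and Lemma 2 gives alternative (a). Condition (8) also fails, since averaging it over $z$ would make $\phi^2$ invariant under $P_u$ and hence constant. This proves Theorem 1 for $k=1$. ∎

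## Appendix E: Proof for a Reversible Driver

Let $Z$ be reversible and assume (5) with $A$ diagonal. Since $\mu(f_iT_uf_i)=e^{-\alpha_iu}$, the spectral theorem gives $T_uf_i=e^{-\alpha_iu}f_i$. Hence $P_u\Phi=T_u\Phi$.

Below, $\mu$ integrates over $z$, $\rho$ over $x$, and $\langle\cdot\rangle$ over both. Define

$$
S(x)=\mu(\Phi^2)=\sum_i\phi_i^2,\qquad R(z)=\rho(\Phi^2)=\sum_{i,j}\Sigma_{ij}f_if_j,
$$

$$
\Psi=\Phi^2-S-R+\langle\Phi^2\rangle=\sum_{i,j}(\phi_i\phi_j-\Sigma_{ij})\big(f_if_j-\mu(f_if_j)\big).
$$

Self-adjointness of $T_u$, together with (S2) and (S5), gives under every $\mathbb P_\lambda$

$$
Y^1_t(h)=\mu(h\Phi)(X_t),\qquad Y^2_t(h)=\frac12\int_{-\infty}^t\nabla\mu(\Psi\,T_{t-s}h)(X_s)\cdot dB_s. \tag{S7}
$$

### 1. Sixth order

Note that $q_i=\mu(\Psi f_i)$, and that $\delta Y^2_t(f_i)=e^{-\alpha_it}\delta Y^2_0(f_i)$ by (S7). If $U^2$ is memoryless, (S4) shows that each $Y^2_0(f_i)$ is memoryless. Lemma 3 then gives $P_uq_i=e^{-\alpha_iu}q_i$, which is (6).

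Conversely, (6) and (S5) give $Y^2_0(f_i)=\frac12q_i(X_0)$ under every $\mathbb P_\lambda$. This proves (ii).

By Lemma 2, alternative (a) can now fail only if $U^3$ is memoryless. Steps 2–4 derive (8) from that assumption. Step 5 derives (b) from (8).

### 2. Quadratic functions are intertwined

Assume that $U^3$ is memoryless. For $t\ge0$ set

$$
\xi_i(t)=\delta Y^3_t(f_i),\qquad r_{ij}(t)=\delta Y^2_t(f_if_j)=\delta Y^2_0\big(T_t(f_if_j)\big),
$$

where the last equality follows from (S7). The matrix $r$ is symmetric and depends only on the two pasts. By Lemma 1, $\int_0^\infty r_{ij}^2\,dt<\infty$ almost surely. From (S2) and the assumption,

$$
e^{\alpha_it}\xi_i(t)=\xi_i(0)+\sum_j\int_0^te^{\alpha_is}r_{ij}(s)\,dM^j_s,\qquad \sum_i\xi_i(t)g_i(X_t)=0. \tag{S8}
$$

Condition on the two pasts, so that $r$ and $\xi(0)$ become deterministic. Fix an integer $t\ge1$. The vector $\xi(t+1)$ equals $e^{-A}\xi(t)$ plus a functional of $X_{[t,t+1]}$. Split the path again, now at time $t$, and apply (S4) to the second identity of (S8) at time $t+1$. This shows that $e^{\alpha_it}\xi_i(t)=\psi_i(X_t)$ for some function $\psi_i$.

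Comparing (S8) with (S3) gives, for almost every $s<t$,

$$
P_{t-s}\psi_i=\sum_je^{\alpha_is}r_{ij}(s)\,\phi_j+\text{const}.
$$

Apply $P_{s-s'}$ and compare with the same identity at $s'<s$. Since $t$ is arbitrary, $e^{(\alpha_i-\alpha_j)s}r_{ij}(s)$ is almost everywhere constant on $(0,\infty)$. Multiplying by the same expression with $i$ and $j$ exchanged shows that $r_{ij}^2$ is almost everywhere constant. It is integrable, so it is zero. Then (S8) and (S4) give $\xi(0)=0$.

Thus $Y^3_0(f_i)$ is memoryless. By $L^2$ continuity in $s$, so is $Y^2_0(h)$ for every $h=T_s(f_if_j)$ with $s\ge0$. For such $h$, Lemma 3 and (S7) give $P_u\mu(\Psi h)=\mu(\Psi T_uh)$, that is,

$$
\mu\big(h\,(P_u\Psi-T_u\Psi)\big)=0.
$$

For fixed $x$, the function $P_u\Psi-T_u\Psi$ is $\mu$-centered and is a linear combination of these $h$ and constants. It is therefore orthogonal to itself, and

$$
P_u\Psi=T_u\Psi. \tag{S9}
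$$

### 3. The modes map into a sphere

Step 2 gives $Y^2_s(f_if_j)=\frac12\mu(f_if_j\Psi)(X_s)$. Define the symmetric matrix $R_{ij}=\mu\big(f_if_j(R-\mu R)\big)$ and the functions

$$
y_i=\tfrac16\mu(f_i\Phi^3)-\tfrac12S\phi_i-\tfrac12\sum_jR_{ij}\phi_j.
$$

Differentiation gives $\nabla y_i=\sum_j\big[\tfrac12\mu(f_if_j\Psi)-\phi_i\phi_j\big]\nabla\phi_j$. Hence (S2) becomes

$$
Y^3_0(f_i)=\int_{-\infty}^0e^{\alpha_is}\Big[\nabla y_i(X_s)\cdot dB_s-\tfrac12(\nabla\phi_i\cdot\nabla S)(X_s)\,ds\Big].
$$

This functional is memoryless. In Lemma 3, $\theta_u$ equals $e^{-\alpha_iu}y_i$ plus a function of $u$. The evolution equation for $\theta_u$ therefore says that $(L+\alpha_i)y_i+\frac12\nabla\phi_i\cdot\nabla S$ is constant. Since $(L+\alpha_i)(S\phi_i)=\phi_iLS+\nabla\phi_i\cdot\nabla S$, this reads

$$
\tfrac16(L+\alpha_i)\mu(f_i\Phi^3)-\tfrac12\phi_iLS-\tfrac12\sum_j(\alpha_i-\alpha_j)R_{ij}\phi_j=\text{const}.
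$$

Multiply by $\phi_i$, sum over $i$, and integrate against $\rho$. The right side gives zero because $\phi_i$ is centered. The third term on the left gives zero because $R_{ij}\Sigma_{ij}$ is symmetric. Using $\sum_i\alpha_if_i\phi_i=-L\Phi$, the first term gives

$$
\tfrac16\langle\Phi L\Phi^3-\Phi^3L\Phi\rangle=\tfrac16\langle2\Phi^3L\Phi+3\Phi^2|\nabla\Phi|^2\rangle=\tfrac1{12}\langle L\Phi^4\rangle=0.
$$

What remains is $-\frac12\rho(SLS)=\frac14\rho(|\nabla S|^2)=0$. Hence $S$ is constant.

### 4. A fourth-moment identity

Let

$$
J(u)=\int\rho(dx)\,\mathbb E\big[\Phi(x,Z_u)-\Phi(x,Z_0)\big]^4.
$$

By reversibility, $J=2\langle\Phi^4\rangle-8\langle\Phi^3T_u\Phi\rangle+6\langle\Phi^2T_u\Phi^2\rangle$. Since $S$ is constant, $\Phi^2=\Psi+R$. Then $P_u\Phi=T_u\Phi$ and (S9) give

$$
J(u)+6\mu\big(R(R-T_uR)\big)=2\langle\Phi^4\rangle-8\langle\Phi^3P_u\Phi\rangle+6\langle\Phi^2P_u\Phi^2\rangle. \tag{S10}
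$$

By (H1), the right side is twice continuously differentiable in $u\ge0$. It vanishes at $u=0$, and its derivative there is

$$
\langle4\Phi^3L\Phi+6\Phi^2|\nabla\Phi|^2\rangle=\langle L\Phi^4\rangle=0.
$$

Both terms on the left of (S10) are nonnegative, so both are $O(u^2)$. By the spectral theorem, the bound on the second term forces $T_uR=R$. Thus $R$ is constant, and (S9) becomes (8).

### 5. Exact invisibility

Now assume only (5), (8) and reversibility. Averaging (8) over either variable shows that $S$ and $R$ are constant. Since $\Sigma$ is positive definite, $\phi$ and $f$ are bounded. Identity (S10) holds again and gives $J(u)=O(u^2)$. This excludes finite chains, for which $J(u)/u$ has a positive limit. Together with Appendix D, these observations prove the last sentence of (iii).

Let $\Lambda=e^{\lambda\Phi}/\langle e^{\lambda\Phi}\rangle$ and $\Delta_u=\Phi(x,Z_u)-\Phi(x,Z_0)$. By (5) and (8), in $L^1(\rho\otimes\mu)$,

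$$
\mathbb E[\Delta_u\mid Z_0]=uL\Phi+o(u),\qquad \mathbb E[\Delta_u^2\mid Z_0]=u|\nabla\Phi|^2+o(u).
$$

Cauchy–Schwarz and the bound on $J$ give $\rho(\mathbb E|\Delta_u|^3)=O(u^{3/2})$. Taylor's formula therefore yields

$$
T_u\Lambda=\Lambda+uL\Lambda+o(u)=P_u\Lambda+o(u)\qquad\text{in }L^1.
$$

The two semigroups are commuting contractions, so

$$
\|(T_t-P_t)\Lambda\|_1\le n\,\|(T_{t/n}-P_{t/n})\Lambda\|_1\longrightarrow0.
$$

Hence $T_t\Lambda=P_t\Lambda$. Averaging over either variable gives $\mu(\Lambda)=\rho(\Lambda)=1$.

Under $\mathbb P_0$, the processes $X$ and $Z$ are independent. Tilt this law on $[0,t]$ by

$$
\mathcal E_t=\Lambda(X_0,Z_0)\exp\Big(\lambda\int_0^tG\cdot dB-\frac{\lambda^2}2\int_0^t|G|^2ds\Big).
$$

The tilted process solves (1) with initial law $\Lambda\,\rho\otimes\mu$. For bounded $h$, the quantity $\Pi_t(h)=\mathbb E_0[h(Z_t)\mathcal E_t\mid X]$ satisfies

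$$
\Pi_t(h)=\mu(\Lambda T_th)(X_0)+\lambda\sum_j\int_0^t\Pi_s(f_jT_{t-s}h)\,dM^j_s.
$$

The process $\mu(\Lambda h)(X_t)$ satisfies the same equation, by (S3) and the identity $P_u\mu(\Lambda h)=\mu(\Lambda T_uh)$. Since $f$ is bounded, Gronwall's inequality applies to the supremum over $|h|\le1$ of their mean-square difference. It gives $\Pi_t(h)=\mu(\Lambda h)(X_t)$.

Thus $(X_t,Z_t)$ keeps the law $\Lambda\,\rho\otimes\mu$, and by uniqueness the tilted law is $\mathbb P_\lambda$. The likelihood ratio of the observed path is $\Pi_t(1)=1$. This is (b).

Finally, (b) implies $D\equiv0$, which implies (5) and (8) by Appendix C and Steps 1–4. The proof of Theorem 1 is complete. ∎

## Appendix F: Explicit Coefficients

### 1. Uniform force in a potential

Here $L$ is self-adjoint. Put $x_e=e\cdot x$ and $Y=Y^1_0(f)$. The total mass of $\Omega$ is $-2\rho(x_eLx_e)=|e|^2=1$, and $\mathbb E_0Y^2=1/(2\alpha)$. By (S3),

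$$
\mathbb E_0[Y\psi(X_0)]=\int_0^\infty e^{-\alpha u}\rho(\nabla x_e\cdot\nabla P_u\psi)\,du=\rho\big(\psi\,(-2L)(\alpha-L)^{-1}x_e\big).
$$

So $\mathbb E_0[Y\mid X_0]$ has squared norm $\int2\gamma(\alpha+\gamma)^{-2}\,\Omega(d\gamma)$. Subtracting this from $1/(2\alpha)$ and applying Lemma 2 gives (10).

### 2. Proof of Proposition 1

Let $I_n$ denote the ordered $n$-fold Wiener integral over the past, with its kernel written in successive lags. Conditioning on $X_0=I_1(e^{-\alpha u})$ projects the $n$th Wiener chaos onto the $n$th Hermite polynomial of $X_0$. For $n=1,2,3$, the corresponding kernels are multiples of

$$
e^{-\alpha u},\qquad e^{-\alpha(2u+v)},\qquad e^{-\alpha(3u+2v+w)}.
$$

Since $U^2=I_2(\kappa_3)$, Lemma 2 gives (11).

Next, (S2) and the moment–cumulant formula give

$$
Y^2_0(fT_uf)=I_2\big(\kappa_4(u,v,w)+2e^{-\alpha(u+2v+w)}\big),
$$

where $I_2$ integrates over $v$ and $w$. Also $X_0^2=\frac1{2\alpha}+2I_2(e^{-\alpha(2v+w)})$. Substituting both into (S2),

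$$
U^3=I_3(\kappa_4)-I_1(ue^{-\alpha u})-\frac{X_0}{2\alpha}.
$$

The squared distance from $ue^{-\alpha u}$ to $\mathbb R\,e^{-\alpha u}$ is $1/(8\alpha^3)$. Orthogonality of the chaoses gives (12).

For the table, a two-state switch has $\kappa_3=s\,e^{-\alpha(u+v)}$, and a symmetric one has $\kappa_4=-2e^{-\alpha(u+2v+w)}$. The entries follow from

$$
\operatorname{dist}^2\big(e^{-\alpha u},\mathbb R\,e^{-\gamma u}\big)=\frac{(\alpha-\gamma)^2}{2\alpha(\alpha+\gamma)^2}.
$$

∎

## Appendix G: Proof of Proposition 2

### 1. The driver

Let $\eta$ equal $1$ on $[0,\frac12)$, $-1$ on $[\frac12,1)$, and $0$ elsewhere. The phase $\Theta$ alternates between free periods and blocks, with independent increments from one to the next. Free periods have independent exponential lengths of mean one, and $\Theta$ is Brownian during them. A block starting at $\tau$ has length $m$, and its increments have density

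$$
1+\frac12\prod_{j=0}^{m-1}\operatorname{sign}\int\eta(t-\tau-j)\,d\Theta_t \tag{S11}
$$

with respect to Wiener measure.

Let $Z_t$ record $\Theta_t$ and the part of the current block, if any, already traversed. This is a Markov process. From any state, with probability at least $e^{-m-1}$, the interval $[m,m+1]$ lies in a free period. On that event the phase at time $m+1$ has a density bounded below. Doeblin's condition follows, and interpolation gives (H2). The stationary law is invariant under rotations and, since $m$ is even, under reflection.

Condition on the block times. Any $m-1$ observation times miss the interior of at least one unit subinterval in every block. The sign attached to that subinterval is centered and, under Wiener measure, independent of the observations and of the other signs. So all $(m-1)$-point laws of $\Theta$ are those of a stationary Brownian phase.

The increments of $\Theta$ are nevertheless not Brownian. Taking the $m$th Wiener chaos of the density and averaging over block times shows that their $m$-point correlation at distinct times is a positive multiple of

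$$
\sum_{\varsigma}\int\prod_{j=0}^{m-1}\eta(t_{\varsigma(j)}-\tau-j)\,d\tau,
$$

where $\varsigma$ runs over permutations. This function is continuous and equals $\int\eta^m=1$ at $t_j=j$.

### 2. Weak coupling

By induction in (S1), the kernels of $U^n$ involve only moments of $F$ of order at most $n+1$. For $n\le m-2$, the $U^n$ are therefore the same iterated integrals as for a Brownian driver.

These integrals vanish along the observed path. To see this, let $\mu$ and $T_u$ refer to the Brownian driver, and let $\Lambda_\varepsilon\propto e^{\varepsilon\cos(x-z)}$ be normalized. Put $\tilde\pi_t(h)=\mu(h\Lambda_\varepsilon)(X_t)$. Itô's formula, which uses only $d\langle X\rangle_t=dt$, gives

$$
\tilde\pi_t(h)=\mu(h)+\varepsilon\sum_j\int_{-\infty}^t\tilde\pi_s(f_jh_{t-s})\,dM^j_s.
$$

By symmetry, $\sum_j\tilde\pi_s(f_j)g_j(X_s)=0$. Both identities hold coefficient by coefficient in $\varepsilon$, each coefficient of $\Lambda_\varepsilon$ being a trigonometric polynomial in $x-z$. The second identity removes the nonlinear terms of (S1), so the Taylor coefficients of $\tilde\pi$ satisfy the recursion defining the $Y^n$. It then also gives $U^n=0$.

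Lemma 1 yields $\hat G=O(\lambda^{m-1})$ in $L^2$, and hence $D=O(\lambda^{2m})$.

### 3. Strong coupling

If $D(\lambda)=0$, then $\hat G$ is a function of $X_0$. Rotation and reflection symmetry force this function to be zero, so $X$ is Brownian.

Since (S11) is bounded above and below, $\Theta$ is a Brownian motion plus an adapted drift $\zeta_t$ with $\mathbb E|\zeta_0|<\infty$. Itô's formula for the stationary process $\cos(X_t-\Theta_t)$ gives

$$
\lambda\,\mathbb E_\lambda\sin^2(X_0-\Theta_0)\le1+\mathbb E|\zeta_0|.
$$

The finite-dimensional laws of $e^{2iX}$ therefore tend to those of $e^{2i\Theta}$ as $\lambda\to\infty$. If $D$ vanished along a sequence of couplings tending to infinity, the continuous process $\Theta$ would have Brownian increments. This contradicts Step 1, so $D(\lambda)>0$ for all large $\lambda$. ∎
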